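# A Short Proof of the Inference and Regret Guarantees for Policy Learning under Bipartite Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollution controls are installed at power plants, but their health effects appear in many communities downwind. For this setting, Kim, Bargagli-Stoffi, Chen and Nethery (2024) introduced an A-Learning estimator and gave three guarantees: asymptotic normality, a root-$n$ rate for the effect of treating each plant, and vanishing regret. We give a shorter proof of all three. Asymptotic normality follows from one contraction and one application of Lindeberg's theorem, with no limit theorem for the estimated propensity score. The same contraction yields the other two guarantees without spatial blocking or empirical process theory. The regret bound gains a rate, allows any budget constraint, and needs no mixing assumption. We also treat a misspecified baseline model, for which the original covariance formula has to be changed.

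## 1 Introduction

Emissions from coal-fired power plants carry a large mortality burden (Henneman et al., 2023). Scrubbers cut these emissions, but a regulator with a limited budget must decide which plants receive one. Learning this from data is awkward because plants are treated, communities are observed, and each plant reaches many communities. This structure is called bipartite network interference (BNI; Zigler and Papadogeorgou, 2021).

Kim, Bargagli-Stoffi, Chen and Nethery (2024), henceforth KBCN, developed Q- and A-Learning under BNI. Their central result is the asymptotic normality of A-Learning (their Theorem 3). They also bound the error of the estimated treatment effects and show that the learned policy is asymptotically optimal (their Theorems 4 and 5). We derive all three results from one elementary argument.

### 1.1 Related Work

The closest work is KBCN, and we know of no other proof of their theorems. Their inference argument follows Su, Lu and Song (2019), who studied ordinary networks. Their regret analysis adapts the blocking argument of Kuznetsov and Mohri (2017). A sequel on fair policies (Kim et al., 2026) takes the A-Learning result as an input and again uses blocking and empirical processes, for nonparametric classes that we do not consider. Closer in spirit to our proof, Tong and Balkus (2026) observe that ordinary regression theory applies to a linear interference model once the network is held fixed.

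On the theoretical side, every tool used here is classical. Locating the root of an estimating equation by local inversion or contraction follows Foutz (1977) and Jacod and Sørensen (2018). Stacking the equations of a two-step estimator, and noting that the first step is irrelevant when a cross-derivative vanishes, is explained by Newey and McFadden (1994, Section 6). The inequality behind our regret bound is standard for plug-in decisions; see Hu, Kallus and Mao (2022) for sharper results. For a misspecified baseline we regroup residuals by intervention unit, a device from the shift-share literature (Adão, Kolesár and Morales, 2019; Borusyak, Hull and Jaravel, 2022). Our contribution is to show that these tools suffice.

### 1.2 Contributions and Organization

At the true parameter, the A-Learning equation is a weighted average of independent errors. The network and the propensity score enter only through the weights. The derivative with respect to the propensity parameter is another such average, so it tends to zero. This observation, together with the linearity of the policy objective, allows the following replacements.

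| Result | Proof in KBCN | Proof here |
|---|---|---|
| Asymptotic normality | Taylor expansion with third-order remainder, a separate limit theorem for the propensity estimate, and the multiplier central limit theorem for two terms; consistency is asserted | One contraction, which also proves consistency, and one use of Lindeberg's theorem |
| Treatment effect rate | Spatial blocking, McDiarmid's inequality, symmetrization, Dudley's integral | A Lipschitz bound, plus a variance bound for the rate in mean |
| Regret | The preceding row and recovery of signs | One inequality |

Section 2 states the assumptions and results. Section 3 gives two examples and Section 4 discusses limitations. All proofs are in Appendix A, and none uses a result of KBCN.

## 2 Methods

### 2.1 Setup and Objective

**Setup and Notation.** There are $n$ outcome units with covariates $X_i^{out}$ and outcomes $Y_i$. There are $J$ intervention units with covariates $X_j^{int}$ and treatments $A_j\in\{0,1\}$. Covariates may be random or fixed. The interference map $H\in\mathbb R^{n\times J}$ is fixed. Put $W_{ij}=H_{ij}/J$, so that unit $i$ has exposure $\bar A_i=\sum_jW_{ij}A_j$.

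Let $\mathcal F$ be the $\sigma$-field generated by all covariates and treatments. A dot denotes a derivative with respect to the parameters. Constants implied by $\lesssim$ do not depend on $n,J,i,j$.

**Modeling Assumption.** Write $f_{0i}(\alpha)=f_0(X_i^{out},\alpha)$, $f_{Ai}(\beta)=f_A(X_i^{out},\beta)$ and $\theta=(\alpha,\beta)$.

- **(O1)** The potential outcomes are $Y_i(\bar a)=f_{0i}(\alpha_0)+\bar a f_{Ai}(\beta_0)+\epsilon_i$, and $Y_i=Y_i(\bar A_i)$. Given $\mathcal F$, the errors are independent with mean zero, and
$$\mathbb E[\epsilon_i^2\mathbf 1\{|\epsilon_i|>t\}\mid\mathcal F]\le\rho(t)\qquad(t\ge0),$$
where $\rho$ is a fixed finite function with $\rho(t)\to0$ as $t\to\infty$.

**Objective.** A policy $\pi\in[0,1]^J$ treats unit $j$ with probability $\pi_j$. The objective of KBCN is the mean outcome over the $n$ units, which under (O1) equals
$$\operatorname{Val}(\pi)=\frac1n\sum_if_{0i}(\alpha_0)+\frac1n\sum_j\pi_j\eta_j,\qquad \eta_j=\sum_iW_{ij}f_{Ai}(\beta_0).\tag{1}$$
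Here $\eta_j$ is the total effect of treating unit $j$. Lower values are better.

### 2.2 A-Learning

**Estimation.** Let $e_j(\gamma)=e(X_j^{int},\gamma)$ be a working propensity model, and put $\bar e_i(\gamma)=\sum_jW_{ij}e_j(\gamma)$. Let $\lambda_i(\beta)=\lambda(X_i^{out},H_i;\beta)$ have the dimension of $\beta$, where $H_i$ is row $i$ of $H$. With $\xi=(\theta,\gamma)$, define
$$\mu_i(\theta)=f_{0i}(\alpha)+\bar A_if_{Ai}(\beta),\qquad w_i(\xi)=\begin{pmatrix}\dot f_{0i}(\alpha)\\ \lambda_i(\beta)\{\bar A_i-\bar e_i(\gamma)\}\end{pmatrix}.$$
A-Learning solves $G(\xi)=0$, where $G=(\Phi,\Psi)$ and
$$\Phi(\xi)=\frac1n\sum_iw_i(\xi)\{Y_i-\mu_i(\theta)\},\qquad\Psi(\gamma)=\frac1J\sum_j\dot e_j(\gamma)\{A_j-e_j(\gamma)\}.$$
Put $\xi_0=(\theta_0,\gamma_0)$, $w_i=w_i(\xi_0)$ and $\phi_i=w_i\{Y_i-\mu_i(\theta_0)\}$. The values $\alpha_0$ and $\gamma_0$ may depend on $n$.

**Inference Assumptions.**

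- **(R1)** The row sums $\sum_j|W_{ij}|$ and column sums $\sum_i|W_{ij}|$ are uniformly bounded, and $J/n\to\mathcal R\in(0,\infty)$.
- **(R2)** The parameter space is compact and contains the ball of a fixed radius $r_0>0$ about $\xi_0$. The functions $f_{0i},f_{Ai},\lambda_i,e_j$ are uniformly bounded. So are their first three derivatives on this ball.
- **(R3)** In probability, $-\partial_\theta\Phi(\xi_0)\to D$, $-\dot\Psi(\gamma_0)\to V$ and $n^{-1}\sum_i\phi_i\phi_i^\top\to\Sigma_\phi$. The limits are constant matrices, and $D$ and $V$ are invertible.
- **(R4)** The pairs $(X_j^{int},A_j)$ are independent over $j$, and $\mathbb E\Psi(\gamma_0)=0$.

The propensity model may be wrong, in which case (R4) describes its pseudo-true parameter.

**Remark 1.** These conditions spell out the regularity that KBCN assume or use.

- They take $H$ to be bounded, which implies the bounds in (R1). Their covariance formula requires $\mathcal R>0$.
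- Their Taylor expansion uses bounded third derivatives.
- Their central limit theorem uses i.i.d. errors of finite variance, independent of the design. Such errors satisfy (O1).
- Their propensity lemma uses independent centered scores, as in (R4).

Our Theorems 1, 2(a) and 3 use (R4) only through the bound $\mathbb E|\Psi(\gamma_0)|^2\lesssim1/J$. That bound also holds for arbitrarily dependent covariates if, given them, the treatments are independent with probabilities $e_j(\gamma_0)$.

**Inference.** Let $\Sigma_\gamma$ be the limit in probability of $\partial_\gamma\Phi(\xi_0)$, and let $\Omega_\varepsilon$ be the asymptotic covariance of $\sqrt J(\hat\gamma-\gamma_0)$. With all sums normalized as averages, the covariance matrix of KBCN is
$$\Omega=D^{-1}\big(\Sigma_\phi+\mathcal R^{-1}\Sigma_\gamma\Omega_\varepsilon\Sigma_\gamma^\top\big)D^{-\top}.\tag{2}$$

**Theorem 1 (Asymptotic Normality).** *Assume (O1) and (R1)–(R4). There is $r>0$ such that, with probability tending to one, $G$ has exactly one zero $\hat\xi$ within distance $r$ of $\xi_0$. This zero is consistent, and*
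$$\sqrt n\begin{pmatrix}\hat\alpha-\alpha_0\\ \hat\beta-\beta_0\end{pmatrix}\xrightarrow{d}N(0,\Omega).$$
*Moreover $\Sigma_\gamma=0$, so $\Omega=D^{-1}\Sigma_\phi D^{-\top}$.*

When the ball does not contain exactly one zero, $\hat\xi$ may be any measurable choice in the parameter space.

**Remark 2.** Every consistent sequence of roots equals $\hat\xi$ with probability tending to one. The theorem therefore covers the estimator of KBCN, whose proof takes the root to be consistent. No such theorem can cover all roots: if $f_A=\beta^2$ and $\lambda=1$, they come in pairs $\pm\hat\beta$. KBCN also list nondegeneracy of $\Sigma_\gamma$ among their conditions. We omit it, since $\Sigma_\gamma=0$ under (O1).

**Remark 3.** Q-Learning is obtained by taking $w_i(\xi)=\dot\mu_i(\theta)$ and deleting $\gamma$ and $\Psi$. Theorems 1–3 hold for it with the same proofs.

### 2.3 Regret Bound Analysis

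Let $\hat\eta_j=\sum_iW_{ij}f_{Ai}(\hat\beta)$. KBCN impose the following conditions, of which we state only the part that we use.

**Spatial Assumptions.**

- **(S1)** The outcome units lie in $\mathbb R^2$, at distance at least $1$ from each other.
- **(S2)** For some $\tau>2$ and any two units at distance $d$, the joint law of their covariates is within total variation distance $2d^{-\tau-1}$ of the product of its marginals.

**Theorem 2 (Treatment Effect Estimation).** *Assume (O1) and (R1)–(R4).*

*(a) We have $\max_j|\hat\eta_j-\eta_j|\lesssim|\hat\beta-\beta_0|$. In particular, this maximum is bounded and is $O_p(n^{-1/2})$.*

*(b) Suppose also that the outcome covariates are fixed or satisfy (S1)–(S2). Suppose either that the entries of $H$ are uniformly bounded, as in KBCN, or that the outcome covariates are independent of the collection of pairs $(X_j^{int},A_j)$. Then*
$$\mathbb E\max_j|\hat\eta_j-\eta_j|\lesssim n^{-1/2}.$$

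Theorem 4 of KBCN states that $\mathbb E\,n^{-1}|\hat\eta_j-\eta_j|\lesssim n^{-1/2}$, which already follows from (a). Their proof suggests that the bound without the factor $n^{-1}$ was intended. Part (b) gives that bound, uniformly in $j$.

**Theorem 3 (Regret).** *Assume (O1) and (R1)–(R4). Let $\Pi\subseteq[0,1]^J$ be nonempty and compact. Let $\pi^*$ minimize $\sum_j\pi_j\eta_j$ over $\Pi$, and let $\hat\pi$ minimize $\sum_j\pi_j\hat\eta_j$ over $\Pi$. Then, with a constant independent of $\Pi$,*
$$0\le\operatorname{Val}(\hat\pi)-\operatorname{Val}(\pi^*)\lesssim|\hat\beta-\beta_0|=O_p(n^{-1/2}).$$

Taking $\Pi=[0,1]^J$ and $\hat\pi_j=\mathbf 1\{\hat\eta_j<0\}$ gives Theorem 5 of KBCN. Adding the constraint $\sum_jc_j\pi_j\le C$, for costs $c_j$, covers their cost-constrained policy for all budgets $C$ at once.

### 2.4 A Misspecified Baseline

Assumption (O1) makes the baseline model correct. A-Learning is also intended for a wrong baseline combined with a correct propensity model. The same proof applies, with one additional sum.

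Take the covariates to be fixed, and add to $Y_i(\bar a)$ a uniformly bounded constant $b_i$, the misfit of the baseline. Let $\alpha_0$ be a least-squares value, so that $\sum_ib_i\dot f_{0i}(\alpha_0)=0$. Suppose that $\partial_\gamma\Phi(\xi_0)\to\Sigma_\gamma$ in probability, and define
$$u_j=\begin{pmatrix}0\\ \sum_iW_{ij}\lambda_i(\beta_0)b_i\end{pmatrix},\qquad q_j=u_j+\mathcal R^{-1}\Sigma_\gamma V^{-1}\dot e_j(\gamma_0).$$

**Proposition 4 (Misspecified Baseline).** *In this setting, assume (R1)–(R4) and $\mathbb P(A_j=1)=e_j(\gamma_0)=:p_j$. Suppose that, for constant matrices $\Sigma_1$ and $\Sigma_2$,*
$$\frac1n\sum_iw_iw_i^\top\epsilon_i^2\xrightarrow{p}\Sigma_1,\qquad\frac1n\sum_jp_j(1-p_j)q_jq_j^\top\to\Sigma_2.$$
*Then the root $\hat\xi$ exists and is consistent as in Theorem 1, and*
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N\big(0,\;D^{-1}(\Sigma_1+\Sigma_2)D^{-\top}\big).$$
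*The conclusions of Theorems 2 and 3 also hold.*

## 3 Examples

In both examples $n=J$ is even, $f_0=\alpha$, $f_A=\beta$, $e_j=\gamma$, and the errors are i.i.d. standard normal.

### 3.1 A Dense Network

Split each set of units into two halves. Let $H_{ij}=2$ for matching halves and $H_{ij}=0$ otherwise. Let the treatment probabilities in the two halves be $1/4$ and $3/4$, and take $\lambda_i=1$. Then $\gamma_0=1/2$, and $D$ has rows $(1,1/2)$ and $(0,1/16)$. Theorem 1 applies, although each outcome depends on half of all treatments.

The propensity model here is wrong, and with bounded entries of $H$ it has to be. If it were correct, we would have
$$\mathbb E\{\bar A_i-\bar e_i(\gamma_0)\}^2\le\sum_jW_{ij}^2\lesssim1/J.$$
Every summand in the $\beta$-rows of $\partial_\theta\Phi(\xi_0)$ contains the factor $\bar A_i-\bar e_i(\gamma_0)$. By Cauchy–Schwarz those rows would tend to zero, making $D$ singular, whether or not the baseline is correct.

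Thus, for bounded $H$, the invertibility assumed by KBCN leaves only the correct-baseline case of double robustness, which is Theorem 1. Our weaker condition (R1) admits both cases.

### 3.2 The Covariance under a Misspecified Baseline

Let $W$ be the identity matrix, $p_j=1/2$, $b_i=X_i^{out}=(-1)^i$ and $\lambda_i=1+b_i$. Then
$$D=\begin{pmatrix}1&1/2\\0&1/4\end{pmatrix},\quad V=1,\quad\Sigma_\gamma=\begin{pmatrix}0\\-1\end{pmatrix},\quad q_j=\begin{pmatrix}0\\b_j\end{pmatrix},\quad\Omega_\varepsilon=\tfrac14.$$
The lower right entries of $\Sigma_1$, $\Sigma_2$ and $\Sigma_\phi$ are $1/2$, $1/4$ and $1$. By Proposition 4, $\sqrt n(\hat\beta-\beta_0)$ has asymptotic variance $16(1/2+1/4)=12$. Formula (2) would give $16(1+1/4)=20$.

Hence (2) does not extend beyond (O1) in general. It omits, in this example, the covariance between $\Phi$ and $\Psi$, which depend on the same treatments.

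## 4 Discussion

In the parametric linear exposure model, interference changes the weights attached to the errors but leaves the errors independent. Inference therefore reduces to a classical limit theorem. Policy learning reduces to estimating $\beta_0$, however many plants there are.

The argument has limits. It relies on independent errors and a parameter of fixed dimension, and Proposition 4 is conditional on the covariates. A bounded interference map with a correct propensity model makes $D$ singular. That case lies outside both the normality theorem of KBCN and ours, and it would need a separate analysis.

## References

Adão, R., Kolesár, M. and Morales, E. (2019). Shift-share designs: theory and inference. *Quarterly Journal of Economics* 134, 1949–2010.

Borusyak, K., Hull, P. and Jaravel, X. (2022). Quasi-experimental shift-share research designs. *Review of Economic Studies* 89, 181–213.

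Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. *Journal of the American Statistical Association* 72, 147–148.

Henneman, L., Choirat, C., Dedoussi, I., Dominici, F., Roberts, J. and Zigler, C. (2023). Mortality risk from United States coal electricity generation. *Science* 382, 941–946.

Hu, Y., Kallus, N. and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science* 68. arXiv:2011.03030.

Jacod, J. and Sørensen, M. (2018). A review of asymptotic theory of estimating functions. *Statistical Inference for Stochastic Processes* 21. arXiv:1711.10900.

Kim, R. C., Bargagli-Stoffi, F. J., Chen, K. L. and Nethery, R. C. (2024). Towards optimal environmental policies: policy learning under arbitrary bipartite network interference. arXiv:2410.08362. Theorem numbers refer to the 2025 revision.

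Kim, R. C., Nethery, R. C., Chen, K. L. and Bargagli-Stoffi, F. J. (2026). Fair policy learning under bipartite network interference: learning fair and cost-effective environmental policies. arXiv:2601.00531.

Kuznetsov, V. and Mohri, M. (2017). Generalization bounds for non-stationary mixing processes. *Machine Learning* 106, 93–117.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

Su, L., Lu, W. and Song, R. (2019). Modelling and estimation for optimal treatment decision with interference. *Stat* 8, e219.

Tong, E. and Balkus, S. V. (2026). Linear models for causal inference under network interference. arXiv:2603.29168.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zigler, C. M. and Papadogeorgou, G. (2021). Bipartite causal inference with interference. *Statistical Science* 36(1).

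## Appendix A: Proofs

### A.1 Proof of Theorem 1

**The equations at the truth.** By (O1),
$$\Phi(\xi_0)=\frac1n\sum_iw_i\epsilon_i,\qquad\partial_\gamma\Phi(\xi_0)=\frac1n\sum_i\partial_\gamma w_i(\xi_0)\,\epsilon_i.$$
The weights are bounded and $\mathcal F$-measurable, so both averages have mean square $O(1/n)$. So does $\Psi(\gamma_0)$, by (R4) and $J/n\to\mathcal R>0$. Hence $\Sigma_\gamma=0$, and by (R3),
$$\mathbb E|G(\xi_0)|^2\lesssim\frac1n,\qquad\Delta:=|G(\xi_0)|+\|\dot G(\xi_0)+M\|\xrightarrow{p}0,\tag{3}$$
where $M=\operatorname{diag}(D,V)$ is invertible.

**The contraction.** By Chebyshev's inequality given $\mathcal F$, we have $n^{-1}\sum_i|\epsilon_i|\le\sqrt{\rho(0)}+1$ except with probability $O(1/n)$. When this bound holds, (R1)–(R2) make $\dot G$ Lipschitz on the $r_0$-ball, with a fixed constant $L>0$. Put
$$m=\|M^{-1}\|,\qquad r=\min\Big\{r_0,\frac1{4mL}\Big\},\qquad\delta=\frac1m\min\Big\{\frac14,\frac r2\Big\}.$$
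Let $E_n$ be the event that the bound holds and $\Delta\le\delta$. Then $\mathbb P(E_n)\to1$.

Define $T(\xi)=\xi+M^{-1}G(\xi)$ and $s=M^{-1}G(\xi_0)$. On $E_n$, for $|\xi-\xi_0|\le r$,
$$\|\dot T(\xi)\|\le m(\Delta+L|\xi-\xi_0|)\le\tfrac12,\qquad|T(\xi_0)-\xi_0|=|s|\le m\Delta\le\tfrac r2.$$
So $T$ is a contraction of the closed $r$-ball into itself. Its unique fixed point $\hat\xi$ is the unique zero of $G$ there. From $\hat\xi-\xi_0-s=T(\hat\xi)-T(\xi_0)$ we obtain, in turn,
$$|\hat\xi-\xi_0|\le2|s|,\qquad|\hat\xi-\xi_0-s|\le2m(\Delta+2L|s|)\,|s|\qquad\text{on }E_n.\tag{4}$$
By (3), $\hat\xi$ is consistent and $\hat\xi-\xi_0=s+o_p(n^{-1/2})$. Since $M$ is block diagonal,
$$\sqrt n\,D(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_iw_i\epsilon_i+o_p(1).\tag{5}$$

**The limit.** Fix a vector $c$. Put $a_i=c^\top w_i$, and let $K>0$ bound all $|a_i|$. Given $\mathcal F$, the sum $Z_n=n^{-1/2}\sum_ia_i\epsilon_i$ has independent centered terms and variance $v_n=n^{-1}\sum_ia_i^2\,\mathbb E[\epsilon_i^2\mid\mathcal F]$. Splitting $\epsilon_i^2$ according to whether $|\epsilon_i|\le t$ gives
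$$\mathbb E\Big|\frac1n\sum_ia_i^2\epsilon_i^2-v_n\Big|\le K^2\Big\{\frac{t^2}{\sqrt n}+2\rho(t)\Big\}.$$
Taking $t=n^{1/8}$ and using (R3), we get $v_n\to c^\top\Sigma_\phi c$ in probability.

The conditional Lindeberg sum at level $u>0$ is at most $K^2\rho(u\sqrt n/K)$, which tends to zero. Every subsequence has a further subsequence on which $v_n$ converges almost surely, and there Lindeberg's theorem (Section A.5) applies conditionally. Therefore
$$\mathbb E[e^{\mathrm iZ_n}\mid\mathcal F]\xrightarrow{p}\exp(-c^\top\Sigma_\phi c/2).\tag{6}$$
Taking expectations shows that $n^{-1/2}\sum_iw_i\epsilon_i\xrightarrow{d}N(0,\Sigma_\phi)$. With (5), this proves the theorem. ∎

### A.2 Proof of Theorem 2

**(a)** By (R2), $|f_{Ai}(\beta)-f_{Ai}(\beta_0)|\lesssim|\beta-\beta_0|$: use the derivative bound within distance $r_0$ of $\beta_0$, and boundedness elsewhere. Thus
$$|\hat\eta_j-\eta_j|\le\sum_i|W_{ij}|\,|f_{Ai}(\hat\beta)-f_{Ai}(\beta_0)|\lesssim|\hat\beta-\beta_0|.$$
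The right side is bounded by compactness and is $O_p(n^{-1/2})$ by (3)–(4).

**(b)** By (3), (4) and compactness, $\mathbb E|\hat\beta-\beta_0|\lesssim n^{-1/2}+\mathbb P(E_n^c)$. It suffices to show that each entry of $\dot G(\xi_0)$ has variance $O(1/n)$. Indeed, (3) then forces $\mathbb E\dot G(\xi_0)\to-M$, and Chebyshev's inequality gives $\mathbb P(E_n^c)\lesssim1/n$.

For uniformly bounded nonrandom functions $h_i$,
$$\operatorname{Var}\Big(\frac1n\sum_ih_i(X_i^{out})\Big)\lesssim\frac1n\Big(1+\sum_{k\ge1}k\cdot k^{-\tau-1}\Big)\lesssim\frac1n.\tag{7}$$
Here (S1) allows $O(k)$ units at distance in $[k,k+1)$ from a given unit, and (S2) bounds each corresponding covariance by $O(k^{-\tau-1})$. For fixed covariates the variance is zero.

The matrix $\dot G(\xi_0)$ is assembled from $\dot\Psi(\gamma_0)$, $n^{-1}\sum_i\dot w_i(\xi_0)\epsilon_i$ and $n^{-1}\sum_iw_i\dot\mu_i(\theta_0)^\top$. Entries of the first two have variance $O(1/n)$ by (R4) and (O1). An entry of the third has the form
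$$U=\frac1n\sum_ig_i(X_i^{out},B_i),\qquad B_i=\sum_jW_{ij}\,(A_j,e_j(\gamma_0)),$$
where the $g_i$ are uniformly bounded and uniformly Lipschitz in $B_i$. Put $h_i(x)=\mathbb Eg_i(x,B_i)$. In either case of the theorem, $U-n^{-1}\sum_ih_i(X_i^{out})$ has mean square $O(1/n)$:

- If $H$ has bounded entries, this follows from the Lipschitz property and $\mathbb E|B_i-\mathbb EB_i|^2\lesssim\sum_jW_{ij}^2\lesssim1/J$.
- In the independent case, $n^{-1}\sum_ih_i(X_i^{out})$ is the mean of $U$ given the outcome covariates. Changing the $j$th pair changes $U$ by $O(n^{-1}\sum_i|W_{ij}|)=O(1/n)$. The Efron–Stein inequality (Section A.5) bounds the conditional variance by $O(J/n^2)$.

Together with (7), this gives $\operatorname{Var}U\lesssim1/n$. ∎

### A.3 Proof of Theorem 3

The definition of $\hat\pi$ gives $\sum_j(\hat\pi_j-\pi_j^*)\hat\eta_j\le0$. Hence, by (1),
$$0\le\operatorname{Val}(\hat\pi)-\operatorname{Val}(\pi^*)\le\frac1n\sum_j(\hat\pi_j-\pi_j^*)(\eta_j-\hat\eta_j)\le\frac Jn\max_j|\hat\eta_j-\eta_j|.$$
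Now apply Theorem 2(a). ∎

**Remark 4.** One might instead average the value of each policy over the law of the covariates. This replaces $\eta_j$ by $\mathbb E\eta_j$ in (1), and so changes the difference of two values by at most $n^{-1}\sum_j|\eta_j-\mathbb E\eta_j|$. With bounded $H$ and (S1)–(S2), as in KBCN, this is $O_p(n^{-1/2})$ by (7). Their Theorem 5 therefore holds under that reading too.

### A.4 Proof of Proposition 4

The least-squares condition and an exchange of the sums over $i$ and $j$ give
$$\Phi(\xi_0)=\frac1n\sum_iw_i\epsilon_i+\frac1n\sum_ju_j(A_j-p_j).$$
The $u_j$ are bounded by (R1). Hence (3) holds with the invertible matrix
$$M=\begin{pmatrix}D&-\Sigma_\gamma\\0&V\end{pmatrix}.$$
The contraction argument applies unchanged and gives (4). The top block of $M^{-1}G(\xi_0)$ is $D^{-1}\{\Phi(\xi_0)+\Sigma_\gamma V^{-1}\Psi(\gamma_0)\}$, so
$$\sqrt n\,D(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_iw_i\epsilon_i+\frac1{\sqrt n}\sum_jq_j(A_j-p_j)+o_p(1).$$
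The first sum satisfies (6) with $\Sigma_1$ in place of $\Sigma_\phi$. The second is $\mathcal F$-measurable and has independent centered terms of size $O(n^{-1/2})$, so it tends to $N(0,\Sigma_2)$ by Lindeberg's theorem. Conditioning on $\mathcal F$ shows that the characteristic function of their total tends to $\exp\{-c^\top(\Sigma_1+\Sigma_2)c/2\}$.

Sections A.2 and A.3 still apply. The value gains only a constant, and $\dot G(\xi_0)$ gains only $n^{-1}\sum_i\dot w_i(\xi_0)b_i$, whose entries have the form of $U$. ∎

### A.5 Helper Results

Besides the contraction mapping theorem and Chebyshev's inequality, the proofs use two textbook results.

**Lindeberg's theorem** (van der Vaart, 1998, Proposition 2.27). For each $n$, let $\zeta_{n1},\dots,\zeta_{nk_n}$ be independent centered random vectors. Suppose that $\sum_i\operatorname{Cov}(\zeta_{ni})\to\Sigma$, and that $\sum_i\mathbb E[|\zeta_{ni}|^2\mathbf 1\{|\zeta_{ni}|>u\}]\to0$ for every $u>0$. Then $\sum_i\zeta_{ni}\xrightarrow{d}N(0,\Sigma)$.

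**Efron–Stein inequality for bounded differences** (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). If a function of independent variables changes by at most $d_j$ when only its $j$th argument changes, then its variance is at most $\frac14\sum_jd_j^2$. We use this only for the rate in mean when the entries of $H$ are unbounded.
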